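# ON THE CRITICAL EXPONENT OF THE IMPLICIT COMPLEMENTARITY PROBLEM WITH SEVERAL ELLIPTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

We study the implicit complementarity problem (Bellman equation) for $m\ge2$ uniformly elliptic operators on $\mathbb R^n$, $n\ge2$, with uniformly continuous principal coefficients, bounded lower order coefficients and a large discount. It has a unique solution in $W^{2,p}$ for all data in $L^p$ whenever $\min(m,n)\le p<\infty$, while for every smaller $p\ge1$ existence fails for suitable operators with constant coefficients.

## 1.

Let $K$ be the cone of nonnegative functions in $L^2(\mathbb R^n)$. The implicit complementarity conditions $g(u)\in K$, $f(u)\in K^*$, $\langle g(u),f(u)\rangle=0$ then say that $\min(f(u),g(u))=0$ almost everywhere.

In stochastic control, $f$ and $g$ represent two available actions. With $m$ actions, described by elliptic operators $L_i$, rewards $f_i\in L^p(\mathbb R^n)$ and a discount $\lambda>0$, the problem becomes

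$$\text{(I.C.P.)}_m\quad\left\|\begin{array}{l}\text{find } u\in W^{2,p}(\mathbb R^n)\text{ such that, almost everywhere,}\\[2pt] L_iu+\lambda u-f_i\ge0\ \ (1\le i\le m)\quad\text{and}\quad\prod_{i=1}^m(L_iu+\lambda u-f_i)=0 .\end{array}\right.$$

Motivated by stochastic control, Isac [15] proved an existence theorem in Hilbert spaces whose main hypothesis is that $f$ is Lipschitz and strongly monotone with respect to $g$. By Plancherel's theorem, any two elliptic operators $\lambda-\sum A^{jl}\partial_j\partial_l$ with constant coefficients are related in this way. This settles the case $m=p=2$ for such operators, in every dimension. The $L^2$ theory of two elliptic operators is due to Brezis and Evans [4].

For more operators, the general theory rests on Aleksandrov's maximum principle. It requires $p>n$ (Caffarelli [5], Krylov [16]), or $p>n-\varepsilon$ with $\varepsilon$ depending on the ellipticity (Escauriaza [9]). Smaller exponents in the maximum principle have been obtained by restricting the eigenvalues of the coefficients: see Kuo and Trudinger [17] and the recent work on Pucci's conjecture [7], [14].

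We show that, without any restriction on the ellipticity ratio, the space which replaces $L^2$ is $L^k$, where
$$k=\min(m,n).$$
For uniformly elliptic operators with uniformly continuous principal coefficients, bounded lower order coefficients and large $\lambda$, problem (I.C.P.)$_m$ is uniquely solvable for $k\le p<\infty$ (Theorem 1). For each $p<k$ there are operators and data for which it is not even feasible (Theorem 2). Thus three operators can always be treated in $L^3$, however large $n$ is, but in general not in $L^2$. The exponent is new when $3\le m<n$. We also find the exact range of exponents in Aleksandrov's principle for coefficients lying in the convex hull of $m$ arbitrary positive definite matrices.

The closest earlier result in which the number of matrices plays such a role is that of Eldan, Nazarov and Peres [8]. Answering a question in [20], they bound the probability that a random walk switching among $m$ step laws returns to a fixed ball. We need to control the time spent in arbitrary sets, and our method is different.

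The main tool is an $m$-linear substitute for strong monotonicity. As in [17], we replace the determinant in Aleksandrov's argument by a polynomial of lower degree. Here the polynomial is built from the given operators, and in general it is not invariant under rotations.

## 2.

Throughout, $m,n\ge2$ and $0<\nu\le1$. Let $S$ be the space of real symmetric $n\times n$ matrices, with $A:M=\operatorname{tr}(AM)$ and $|M|^2=M:M$. Put
$$S_\nu=\{A\in S:\ \nu I\le A\le\nu^{-1}I\},\qquad \kappa=\frac{\nu^3}{2\sqrt n}.$$
In Sections 2 and 3, constants depend only on $n,m,\nu$ and the exponents involved, unless stated otherwise.

We recall Gårding's theorem [11]. A real homogeneous polynomial $P$ on $S$ is *hyperbolic* with respect to $E$ if $P(E)>0$ and $s\mapsto P(M+sE)$ has only real roots for every $M\in S$. Its *cone* is the set of $M$ for which all these roots are negative. The cone is open and convex, it is the component of $\{P\ne0\}$ containing $E$, and $P$ is hyperbolic with respect to each of its elements. If $A$ lies in the cone, the derivative $\partial_AP$ is either a positive constant or hyperbolic with a cone containing that of $P$. In particular,
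$$\partial_A\partial_{A'}P(M)\ge0\quad\text{for } A,A',M\text{ in the closed cone.}\tag{1}$$

Fix $A_1,\dots,A_m\in S_\nu$. For $J\subset\{1,\dots,k\}$, let $Q_J(M)$ be the coefficient of $\prod_{j\in J}t_j$ in
$$\det\Big(I+\sum_{j\in J}t_jA_jM\Big),$$
and put $Q=Q_{\{1,\dots,k\}}$. Thus
$$Q_\emptyset=1,\qquad Q_{\{i\}}(M)=A_i:M,\qquad Q_{\{i,j\}}(M)=(A_i:M)(A_j:M)-\operatorname{tr}(A_iMA_jM).$$
By the Cauchy–Binet formula, $Q(M)$ is a linear combination of the $k\times k$ minors of $M$.

The construction is related to the mixed characteristic polynomials of [19]. Hyperbolic combinations of principal minors, and Hadamard inequalities for them, are studied in [3].

**LEMMA 1.** *The polynomial $Q$ is hyperbolic with respect to $I$, and $Q(I)\ge\nu^k$. The closure $\Gamma$ of its cone contains all positive semidefinite matrices. For $M\in\Gamma$,*
$$A_i:M\ge2\kappa|M|\quad(1\le i\le m),\qquad 0\le Q(M)\le\prod_{i=1}^kA_i:M .\tag{2}$$

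**Proof.** The number $Q(I)$ is multilinear in $A_1,\dots,A_k$. When $A_j=v_j\otimes v_j$, it is the Gram determinant of the $v_j$. It is therefore monotone in positive semidefinite arguments, and comparison with $A_j=\nu I$ gives $Q(I)\ge\nu^k$.

Put $P_J=\big(\prod_{j\in J}\partial_{A_j}\big)\det$. By Gårding's theorem, $P_J$ is a positive constant or is hyperbolic with respect to every positive definite matrix. Hence $P_J(W)\neq0$ for every complex symmetric $W$ with $\operatorname{Im}W<0$. For invertible $Z$ we have
$$Q_J(Z)=\det Z\cdot P_J(Z^{-1}).\tag{3}$$
If $Z$ is symmetric and $\operatorname{Im}Z>0$, then $Z$ is invertible and $\operatorname{Im}Z^{-1}<0$, so $Q_J(Z)\ne0$. By (3), $Q_J$ is also positive on positive definite matrices. Thus for $J\neq\emptyset$ it is hyperbolic with respect to $I$, and its cone $\Gamma_J$ contains these matrices.

Let $j\le k$, $j\notin J$ and $\operatorname{Im}W<0$. The polynomial $t\mapsto P_J(W+tA_j)$ has degree $n-|J|\ge1$, and its roots $t_l$ lie in the open upper half-plane. Consequently
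$$\operatorname{Im}\frac{P_{J\cup\{j\}}(W)}{P_J(W)}=\operatorname{Im}\sum_l\frac{-1}{t_l}>0 .\tag{4}$$

For $M\in S$, formulas (3) and (4) show that the real rational function
$$h(s)=\frac{Q_{J\cup\{j\}}(M+sI)}{Q_J(M+sI)}$$
maps the upper half-plane into itself. So $h$ is nondecreasing on every real interval without poles. Suppose that $M\in\Gamma_{J\cup\{j\}}$ and $J\ne\emptyset$. If the largest root $s_0$ of the denominator were nonnegative, then $h(s)\to+\infty$ as $s\downarrow s_0$, which is impossible. Hence $\Gamma_{J\cup\{j\}}\subset\Gamma_J$, and all the $Q_J$ are positive in the interior of $\Gamma$.

For $M\in\Gamma$ and distinct $i,j\le k$, it follows that
$$\nu^2|M|^2\le\operatorname{tr}(A_iMA_jM)\le(A_i:M)(A_j:M)\le(A_i:M)\,\nu^{-1}\sqrt n\,|M| .$$
This is the first inequality in (2) for $i\le k$. If $m>k$, then $k=n$, $Q=Q(I)\det$, and $\Gamma$ is the semidefinite cone. In that case $A_i:M\ge\nu|M|$ for every $i$.

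Finally, let $M$ be an invertible interior point of $\Gamma$, and let $i,j\le k$ be distinct and outside $J$. By (4), the function $t\mapsto (P_{J\cup\{j\}}/P_J)(M^{-1}-tA_i)$ has nonnegative derivative at $0$. By (3), this means that
$$\frac{Q_{J\cup\{i,j\}}(M)}{Q_{J\cup\{i\}}(M)}\le\frac{Q_{J\cup\{j\}}(M)}{Q_J(M)} .$$
Removing the elements of $J$ one at a time, we get $Q_{J\cup\{j\}}(M)\le (A_j:M)\,Q_J(M)$. Induction and continuity complete the proof. □

**THEOREM. [Product inequality]** *Let $T=(\mathbb R/\ell\mathbb Z)^n$, $u\in C^\infty(T)$, $\lambda>0$ and $X_u=\lambda uI-D^2u$. Then*
$$\lambda^kQ(I)\int_T(u^+)^k\ \le\int_{\{X_u\in\Gamma\}}Q(X_u)\ \le\int_T\prod_{i=1}^k(A_i:X_u)^+ .\tag{5}$$

**Proof.** The second inequality follows from (2).

Let $\Gamma^*=\{Y\in S: Y:M\ge0\text{ for all }M\in\Gamma\}$. This cone contains $A_1$ and consists of positive semidefinite matrices. Call a continuous function $v$ *admissible* if $Y:X_v\ge0$ in the sense of distributions for every $Y\in\Gamma^*$.

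Admissibility is a local property. It is preserved by translations, convex combinations, mollification, uniform limits and addition of nonnegative constants. It is also preserved by finite minima, by mollification and Kato's inequality. Admissible functions on $T$ are nonnegative, as one sees at a minimum point of a mollification.

Let $w$ be the infimum of all admissible $v\ge u$ on $T$; large constants are such functions. If $v$ is one of them, so is $v(\cdot+h)+|h|\,\|\nabla u\|_\infty$. Hence $w$ is Lipschitz. By compactness it is a uniform limit of finite minima of such functions, so it is admissible. In particular $w\ge u^+$.

For a constant $C_u$ depending on $u$, the function
$$\tfrac12\big(w(\cdot+h)+w(\cdot-h)\big)+C_u|h|^2$$
is admissible and majorizes $u$. It therefore majorizes $w$, and so $D^2w\ge-2C_uI$ in the sense of distributions. Since also $A_1:D^2w\le\lambda w\operatorname{tr}A_1$, we conclude that $w\in C^{1,1}(T)$. By the bipolar theorem, $X_w\in\Gamma$ almost everywhere.

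We claim that $Q(X_w)=0$ almost everywhere on $\{w>u\}$. Otherwise $w$ has a second order Taylor polynomial $q_0$ at some point $x_0$ where $w>u$ and $X_w\in\operatorname{int}\Gamma$. Put
$$q=q_0+\varepsilon\big(|x-x_0|^2-\varrho^2/2\big).$$
Choose $\varepsilon$ small, and then $\varrho$ small. In the ball $B(x_0,\varrho)$ we have $X_q\in\Gamma$ and $q>u$, while $q>w$ near its boundary. Replacing $w$ by $\min(w,q)$ in this ball gives an admissible majorant of $u$ which is smaller than $w$ at $x_0$. This contradiction proves the claim.

On $\{w=u\}$ we have $X_w=X_u$ almost everywhere. Hence
$$\int_TQ(X_w)\le\int_{\{X_u\in\Gamma\}}Q(X_u).$$

It remains to show that $\lambda^kQ(I)\int_T w^k\le\int_T Q(X_w)$. By mollification and bounded convergence we may assume that $w$ is smooth. For $0\le t\le1$ put
$$X^t=\lambda wI-tD^2w=tX_w+(1-t)\lambda wI\in\Gamma .$$
Let $(Q^{jl})$ be the gradient of $Q$. Since $Q$ is a combination of minors, the Piola identity gives $\sum_l\partial_l[Q^{jl}(sI-tD^2w)]=0$ for every constant $s$. Therefore
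$$\sum_l\partial_l[Q^{jl}(X^t)]=\lambda\sum_l(\partial_IQ)^{jl}(X^t)\,\partial_lw .$$
Integrating by parts and using (1), we find
$$\frac d{dt}\int_TQ(X^t)=-\int_T\sum_{j,l}Q^{jl}(X^t)\,\partial_j\partial_lw=\lambda\int_T\partial_{\nabla w\otimes\nabla w}\partial_IQ(X^t)\ge0 .$$
Comparing $t=0$ with $t=1$ finishes the proof. □

**DEFINITION.** The *class* of $A_1,\dots,A_m$ is the compact convex set
$$\mathcal A=\{a\in S_\nu:\ a:M\ge\kappa|M|\text{ for all }M\in\Gamma\}.$$

By (2), $\mathcal A$ contains every matrix of $S_\nu$ within distance $\kappa$ of some $A_i$. Moreover
$$Q(M)\le C|M|^k\le C(a:M)^k\qquad(a\in\mathcal A,\ M\in\Gamma).\tag{6}$$

## 3.

For a ball $B$ of radius $R$, let $\theta B$ be the concentric ball of radius $\theta R$. Put
$$[g]_{s,B}=\Big(\frac1{|B|}\int_B|g|^s\Big)^{1/s},\qquad \mathcal M_sg(x)=\sup_{B\ni x}[g]_{s,B}.$$

We use the following known results. In (E1)–(E3), $u\in C^2(B)$ and $a:B\to S_\nu$ is measurable.

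**(E1)** [13, Theorem 9.22]. There is $\delta_0\in(0,1)$ such that, if $u\ge0$ and $a:D^2u\le t$ for a constant $t\geq 0$, then $[u]_{\delta_0,B/2}\le C(\inf_{B/2}u+R^2t)$.

**(E2)** [13, Theorem 9.20]. If $a:D^2u\ge0$, then $\sup_{B/2}u\le C[u^+]_{s,B}$ for every $s>0$.

**(E3)** [18], [1, Proposition 3.1]. There is $\beta>0$ such that, if $R=1$, $|u|\le1$ and $a:D^2u\le0$, then $|\{|D^2u|>t\}\cap B/2|\le Ct^{-\beta}$ for $t>0$. (The cited proposition bounds the negative part of $D^2u$, which controls the positive part because $a:D^2u\le0$.)

**(E4)** (Evans–Krylov; [6, Theorem 6.6], [13, Theorem 17.18].) Let $F(M)=\max_iA_i:M$. The equation $F(D^2v)=0$ has a solution in $C^2(B)\cap C(\bar B)$ with any given continuous boundary values. There is $\alpha>0$ such that every solution in $B$ satisfies $\operatorname{osc}_{\theta B}D^2v\le C\theta^\alpha R^{-2}\sup_B|v|$ for $\theta\le1/2$.

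**(E5)** (Gehring's lemma; [12, Chapter V].) Let $s>1$, $g\in L^s_{\rm loc}(\mathbb R^n)$, and suppose that $[g]_{s,B/4}\le C_0[g]_{1,B}$ for all balls. Then $[g]_{s_1,B/4}\le C_1[g]_{s,B}$, where $s_1>s$ and $C_1$ depend only on $n,s,C_0$.

We also use the boundedness of $\mathcal M_s$ on $L^p$ for $p>s$, and the Fefferman–Stein inequality $\|g\|_q\le C\|g^\#\|_q$ for $g\in L^q$, $1<q<\infty$, where $g^\#$ is the sharp maximal function [21].

If $a$ and $f$ are smooth near $\bar B$, let $G_Bf$ denote the solution of $-a:D^2w=f$ in $B$ with $w=0$ on $\partial B$. The use of a reverse Hölder inequality in the next proof follows Fabes and Stroock [10].

**LEMMA 2.** *There is $r=r(n,m,\nu)\in(1,k)$ with the following property. If $a$ is smooth near $\bar B$ with values in $\mathcal A$, and $f\ge0$ is smooth, then*
$$[G_Bf]_{\delta_0,B}\le CR^2[f]_{r,B}.\tag{7}$$

**Proof.** Let $T=(\mathbb R/4\mathbb Z)^n$ and let $a:T\to\mathcal A$ be smooth. By the Fredholm alternative [2, Chapter 3], there is a smooth $\rho>0$ with $\sum\partial_j\partial_l(a^{jl}\rho)=0$ and $\int_T\rho=1$. For each smooth $f$ on $T$ there is a smooth $u$ on $T$ with
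$$-a:D^2u=f-\bar f,\qquad \bar f=\int_T\rho f,\qquad\min u=0 .\tag{8}$$
Call $s>1$ *good* if $\|\rho\|_{L^{s'}(T)}\le C$ for all such $a$ and all classes $\mathcal A$, where $s'=s/(s-1)$.

*Step 1: $k$ is good.* Let $f\ge0$ and $t=\nu\bar f/n$, so that $t\operatorname{tr}a\le\bar f$. Apply (5) and (6) to $u+t/\lambda$, with $u$ as in (8), and let $\lambda\to0$. We obtain
$$t^k\le C\int_T\big((t\operatorname{tr}a+f-\bar f)^+\big)^k\le C\int_Tf^k .$$
The assertion follows by duality.

*Step 2: if $s$ is good, then (7) holds with $s$ in place of $r$.* By scaling, let $B$ be the unit ball. Replace $a$ by $\chi a+(1-\chi)A_1$, where $\chi$ is a cutoff equal to $1$ on $B$, and extend it periodically. Using another cutoff, extend $f|_B$ to a smooth periodic $f\ge0$ with $\|f\|_{L^s(T)}\le2\|f\|_{L^s(B)}$. Then $\bar f\le C[f]_{s,B}$.

The solution of (8) satisfies $a:D^2u\le\bar f$. By (E1), applied in a ball whose concentric half contains a period cube, $[u]_{\delta_0,B}\le C\bar f$. The maximum principle gives
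$$0\le G_Bf\le u+\bar f\,\frac{1-|x|^2}{2n\nu},$$
and the assertion follows.

*Step 3: some $r<k$ is good.* Regard $a$ and $\rho$ as periodic functions on $\mathbb R^n$. We claim that for every ball $B$,
$$[\rho]_{k',B/4}\le C[\rho]_{1,B}.\tag{9}$$
We use only the equation for $\rho$ in $B$, so we may rescale $B$ to the unit ball.

Let $0\le f\in C_c^\infty(B/4)$, $f\ne0$, and $w=G_Bf$. By Steps 1 and 2 and (E2), we have $w\le t:=C\|f\|_k$ on $\{1/2\le|x|\le3/4\}$. Fix $0\le\psi\in C_c^\infty(\frac34B)$ with $\psi=3$ near the closure of $B/2$. Define
$$z=w+t\ \text{ in }B/2,\qquad z=\min(w+t,\,t\psi)\ \text{ in }B\setminus (B/2).$$
The two formulas agree near $|x|=1/2$, and $z$ is Lipschitz with compact support in $B$. A minimum of supersolutions is a supersolution, so $-a:D^2z\ge f-Ct$ in $B$ in the sense of distributions. The left side has compact support and annihilates $\rho$. Therefore
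$$\int\rho f\le C\|f\|_k\int_B\rho ,$$
which proves (9).

Apply (E5) with $B/4$ containing a period cube. Together with Step 1, this bounds $\rho$ in $L^{s_1}(T)$ for some $s_1>k'$. Take $r=s_1'$. □

From now on $r$ denotes this exponent. Part (a) of the next lemma is obtained by a dyadic comparison familiar from nonlinear potential theory [22].

**LEMMA 3.** (a) *If $a,f,B$ are as in Lemma 2 and $x$ is the centre of $B$, then*
$$G_Bf(x)\le C\sum_{j\ge0}(2^{-j}R)^2[f]_{r,2^{-j}B}.\tag{10}$$

(b) *There is $\delta\in(0,\delta_0)$ with the following property. Let $a:B\to\mathcal A$ be measurable. Suppose that $z\in C^2(B)\cap C(\bar B)$ vanishes on $\partial B$, or that $z\in W^{2,r}(B)$ has compact support. Then*
$$R^{-2}[z]_{\delta,B/2}+[D^2z]_{\delta,B/2}\le C[a:D^2z]_{r,B}.\tag{11}$$

**Proof.** (a) Put $w_j=G_{2^{-j}B}f$. In $2^{-j-1}B$, the function $w_j-w_{j+1}$ solves the homogeneous equation and lies between $0$ and $w_j$. By (E2) and (7), its value at $x$ is at most $C(2^{-j}R)^2[f]_{r,2^{-j}B}$. Since $w_j(x)\to0$, summation gives (10).

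(b) Let $R=1$. Suppose first that $a$ is smooth and $z$ is $C^2$ near $\bar B$, with no boundary condition. Take a smooth positive $f$ with $f\ge|a:D^2z|$ on $B$, and put
$$U=G_Bf+\max_{\partial B}|z|,\qquad N=[f]_{r,B}+\max_{\partial B}|z| .$$
The maximum principle gives $|z|\le U$. Let $V$ be either $U/N$ or $(U+z)/N$. Then $V\ge0$, $a:D^2V\le0$ and, by (7), $[V]_{\delta_0,B}\le C$.

Fix a smooth, concave, nondecreasing $\phi:[0,\infty)\to[0,1]$ which is the identity on $[0,1/2]$. For $\tau>0$, statement (E3) applies to $\phi(V/\tau)$. Hence
$$|\{|D^2V|>t\}\cap B/2|\le|\{V\ge\tau/2\}|+C(\tau/t)^\beta\le C\tau^{-\delta_0}+C(\tau/t)^\beta .$$
With $\tau=\sqrt t$, this gives $[D^2V]_{\delta,B/2}\le C$ for $\delta=\frac14\min(\delta_0,\beta)$. Write $z=(U+z)-U$, and let $f$ tend uniformly to $|a:D^2z|$ on $B$. We obtain (11) with the additional term $C\max_{\partial B}|z|$ on the right.

For measurable $a$ and $z\in C^2(B)\cap C(\bar B)$, apply this on $\theta B$, $\theta<1$, with mollified coefficients. Remove the mollification and then let $\theta\to1$. For $z\in W^{2,r}(B)$ with compact support, mollify $z$. □

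**LEMMA 4.** *Let $r<p<\infty$, $\Lambda\ge0$ and $R_0>0$. Let $a:\mathbb R^n\to S_\nu$ be measurable, and suppose that on each ball of radius $R_0$ it takes its values in some class $\mathcal A$, which may depend on the ball. Then for $\lambda\ge\lambda_0(n,m,\nu,p,\Lambda,R_0)$ and $u\in W^{2,p}(\mathbb R^n)$,*
$$\lambda\|u^+\|_p\le C\|g\|_p,\qquad g=\big(\lambda u-a:D^2u-\Lambda|\nabla u|-\Lambda|u|\big)^+ .$$

**Proof.** By approximation we may assume that $u\in C_c^\infty$ and, after halving $R_0$, that $a$ is smooth. Choose $s>1$ with $q=p/s>r$. Put $z=(u^+)^s$ and $h=s(u^+)^{s-1}g$; both are continuous with compact support. On $\{u>0\}$,
$$-a:D^2z\le su^{s-1}\big(g-\lambda u+\Lambda u+\Lambda|\nabla u|\big)-s(s-1)\nu u^{s-2}|\nabla u|^2\le h-s\Big(\lambda-\Lambda-\frac{\Lambda^2}{4\nu(s-1)}\Big)z .$$
For large $\lambda$ we therefore have $\lambda z-a:D^2z\le h$ on $\{z>0\}$.

Let $N\geq 1$ be a constant to be chosen, and put $R=N\lambda^{-1/2}$. We take $\lambda$ so large that $R<R_0$. Fix $x$ and let $B=B(x,R)$. Take a smooth $f$ with $h<f<h+\varepsilon$, and put $y=z-G_Bf$.

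Since $G_Bf>0$ in $B$, the function $y$ is negative near every zero of $z$ in $B$. Hence $(y^+)^3\in C^2(B)$. On $\{y>0\}$ we have $\lambda y-a:D^2y\le0$, so $a:D^2(y^+)^3\ge0$. By (E2) with exponent $1/3$,
$$\mu:=\sup_{B/2}y^+\le C[z]_{1,B}.$$
The function
$$\psi(\xi)=4\mu R^{-2}\Big(|\xi-x|^2+\frac{2n}{\nu\lambda}\Big)$$
satisfies $\lambda\psi-a:D^2\psi\ge0$, and $\psi\ge y$ on $\partial(B/2)$. The difference $y-\psi$ cannot have a positive interior maximum. Thus $y(x)\le\psi(x)\le C\mu N^{-2}$.

Using (10) and letting $\varepsilon\to0$, we arrive at
$$z(x)\le CN^{-2}\mathcal M_1z(x)+CN^2\lambda^{-1}\mathcal M_rh(x).$$
Take $L^q$ norms, and choose $N$ so large that the first term on the right is absorbed. Hölder's inequality gives
$$\lambda\|u^+\|_p^s=\lambda\|z\|_q\le C\|h\|_q\le C\|u^+\|_p^{s-1}\|g\|_p .\qquad\square$$

The next proof follows Krylov's sharp function method [16], with (11) in place of the estimate in $L^n$.

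**LEMMA 5.** *Let $F(M)=\max_iA_i:M$ and $r<p<\infty$. Then $\|D^2u\|_p\le C\|F(D^2u)\|_p$ for all $u\in W^{2,p}(\mathbb R^n)$.*

**Proof.** We may assume $u\in C_c^\infty$. Put $f=F(D^2u)$. Given $B=B(x_0,R)$, let $v$ solve $F(D^2v)=0$ in $B$ with $v=u$ on $\partial B$.

The number $F(D^2u)-F(D^2v)$ lies between the least and the greatest of the numbers $A_i:D^2(u-v)$. So $a:D^2(u-v)=f$ for a measurable convex combination $a$ of the $A_i$, and (11) applies to $u-v$.

By Poincaré's inequality there is an affine function $\ell$ with $[u-\ell]_{1,B}\le CR^2[D^2u]_{1,B}$. The function $v-\ell$ solves a homogeneous linear equation with measurable coefficients in $S_\nu$. By (E2) and (11),
$$\sup_{B/4}|v-\ell|\le C[v-\ell]_{\delta,B/2}\le CR^2\big([D^2u]_{1,B}+[f]_{r,B}\big).$$
Now (E4) in $B/4$ and (11) give, for $0<\theta\le1/8$,
$$[D^2u-D^2v(x_0)]_{\delta,\theta B}^\delta\le C\theta^{-n}[f]_{r,B}^\delta+C\theta^{\alpha\delta}[D^2u]_{1,B}^\delta .$$
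Since $\big||M|^\delta-|M'|^\delta\big|\le|M-M'|^\delta$ and $B$ is arbitrary,
$$(|D^2u|^\delta)^\#\le C\theta^{-n}(\mathcal M_rf)^\delta+C\theta^{\alpha\delta}(\mathcal M_1D^2u)^\delta .$$
The Fefferman–Stein inequality in $L^{p/\delta}$ yields
$$\|D^2u\|_p^\delta\le C\theta^{-n}\|f\|_p^\delta+C\theta^{\alpha\delta}\|D^2u\|_p^\delta .$$
It remains to choose $\theta$ small. □

## 4.

Consider the operators
$$L_iu=-a_i(x):D^2u+b_i(x)\cdot\nabla u+c_i(x)u,\qquad1\le i\le m .$$

**THEOREM 1.** *Let $m,n\ge2$, and let $r=r(n,m,\nu)<\min(m,n)$ be the exponent of Lemma 2. Suppose that:*

1) *the functions $a_i:\mathbb R^n\to S_\nu$ are uniformly continuous;*
2) *the functions $b_i,c_i$ are measurable, $|b_i|\le\Lambda$ and $0\le c_i\le\Lambda$;*
3) *$r<p<\infty$, which holds in particular if $\min(m,n)\le p<\infty$.*

*Then there are $\lambda_0$ and $C$, depending only on $n,m,\nu,p,\Lambda$ and the modulus of continuity of the $a_i$, with the following property. For $\lambda\ge\lambda_0$ and $f_1,\dots,f_m\in L^p(\mathbb R^n)$, problem* (I.C.P.)$_m$ *has exactly one solution, and*
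$$\lambda\|u\|_p+\|D^2u\|_p\le C\big\|\max_i|f_i|\big\|_p .\tag{12}$$
*If $\tilde u$ is the solution with data $\tilde f_i$, then*
$$\lambda\|(u-\tilde u)^+\|_p\le C\big\|\max_i(f_i-\tilde f_i)^+\big\|_p .\tag{13}$$
*If the $a_i$ are constant and $b_i=0$, $c_i=0$, these assertions hold for every $\lambda>0$.*

**Proof.** Choose $R_0$ so that $|a_i(x)-a_i(x_0)|\le\kappa$ whenever $|x-x_0|\le R_0$. On $B(x_0,R_0)$, all convex combinations of the $a_i(x)$ then lie in the class of $a_1(x_0),\dots,a_m(x_0)$.

*Uniqueness.* At almost every point choose, measurably, an index $i$ with $(L_i+\lambda)u=f_i$. For this index, $(L_i+\lambda)(u-\tilde u)\le f_i-\tilde f_i$. Lemma 4 gives (13), and hence uniqueness.

*A priori estimate.* Put $Hv=\min_i(L_i+\lambda)v$. We claim that, for large $\lambda$ and all $v\in W^{2,p}$,
$$\lambda\|v\|_p+\|v\|_{W^{2,p}}\le C\|Hv\|_p .\tag{14}$$
Choosing a minimizing index at each point and applying Lemma 4 to $\pm v$, we get $\lambda\|v\|_p\le C\|Hv\|_p$.

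Let $\zeta$ be a nonnegative cutoff supported in a small ball centred at $x_0$. Apply Lemma 5 to $\zeta v$ with $A_i=a_i(x_0)$. If the radius is small enough, independently of $x_0$, the error caused by freezing the coefficients is absorbed. Thus
$$\|D^2(\zeta v)\|_p\le C\big\|\zeta\max_i a_i:D^2v\big\|_p+C\|v\|_{W^{1,p}(\operatorname{supp}\zeta)} .$$
Sum the $p$-th powers over a partition of unity with bounded overlap, and use
$$\big|\max_ia_i:D^2v\big|\le|Hv|+(\lambda+\Lambda)|v|+\Lambda|\nabla v| .$$
This gives $\|D^2v\|_p\le C\|Hv\|_p+C\|v\|_{W^{1,p}}$. The interpolation inequality $\|\nabla v\|_p\le\varepsilon\|D^2v\|_p+C_\varepsilon\|v\|_p$ now proves (14).

A solution satisfies $|Hu|\le\max_i|f_i|$, so (12) follows.

*Existence for smooth data.* Krylov's theorem [16] states, in particular, that under assumptions 1) and 2) the problem has a solution in $W^{2,q}$ if $n<q<\infty$, the $f_i$ lie in $L^q$, and $\lambda$ exceeds a threshold independent of the $f_i$. We may therefore assume $p\le n$.

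Let $f_i\in C_c^\infty$ and $q=n+1$, and let $u\in W^{2,q}$ be a solution. The bounded weights
$$\eta=\big(\varepsilon+e^{-\sqrt{1+|x|^2}}\big)^{-1}$$
satisfy $|\nabla\eta|+|D^2\eta|\le C\eta$, uniformly in $\varepsilon>0$. Hence
$$|H(\eta u)|\le\eta\max_i|f_i|+C\big(|\eta u|+|\nabla(\eta u)|\big).$$
Apply (14) with exponent $q$. For large $\lambda$ the last terms are absorbed by interpolation, so $\eta u$ is bounded in $W^{2,q}$ as $\varepsilon\to0$. Therefore $e^{|x|}(|u|+|\nabla u|+|D^2u|)\in L^q$, and Hölder's inequality gives $u\in W^{2,p}$.

*Existence in general.* Approximate the $f_i$ in $L^p$ by $f_i^j\in C_c^\infty$, and let $u^j$ be the corresponding solutions. By (12), (13) and interpolation, they converge strongly in $W^{1,p}$ and weakly in $W^{2,p}$ to some $u$.

Put $z=u^j-u^l$ and $e=\max_i|f_i^j-f_i^l|$. As in the proof of uniqueness,
$$\min_i(L_i+\lambda)z\le e,\qquad\max_i(L_i+\lambda)z\ge-e .$$
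So there is a measurable convex combination $a$ of the $a_i$ with
$$|a:D^2z|\le e+(\lambda+\Lambda)|z|+\Lambda|\nabla z| .$$
Let $B$ have radius $R_0$, and let $\zeta\in C_c^\infty(B)$ equal $1$ on $B/2$. Then $a:D^2(\zeta z)\to0$ in $L^p$ as $j,l\to\infty$. By (11), the sequence $D^2u^j$ is Cauchy in measure on $B/2$. Being bounded in $L^p$, it converges in $L^1(B/2)$, necessarily to $D^2u$. Along a subsequence we may pass to the limit almost everywhere in $\min_i(L_iu^j+\lambda u^j-f_i^j)=0$. Thus $u$ is a solution.

The last assertion of the theorem follows by dilation. □

We now show that the bound $\min(m,n)$ cannot be lowered. Nearly rank one diagonal matrices, as used below, also furnish the extremal examples in [8] and [20].

**THEOREM 2.** *Let $1\le p<\min(m,n)$. There are positive definite matrices $A_1,\dots,A_m$ with the following property. For every $\lambda>0$ there is $f\in L^p(\mathbb R^n)$ such that no $u\in W^{2,p}(\mathbb R^n)$ satisfies*
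$$\lambda u-A_i:D^2u\ge f\qquad(1\le i\le m).\tag{15}$$

**Proof.** Choose $\gamma\in(0,1)$ with $(2-\gamma)p<k$. Write $x=(y,\xi)\in\mathbb R^k\times\mathbb R^{n-k}$. For $0<\tau\le1$ put
$$N(y)=\sum_{j=1}^k(y_j^2+\tau^2|y|^2)^{1/2},\qquad\varphi=N^\gamma .$$

Let $|y|=1$, and choose $i$ with $y_i^2\ge1/k$. As a function of $y_i$, each term of $N$ has the form $(cy_i^2+d)^{1/2}$, with second derivative $cd\,(cy_i^2+d)^{-3/2}$. This is at most $\tau$ for $j\ne i$, and at most $2k^{3/2}\tau^2$ for $j=i$. Also $N\le k\sqrt2$ and $|\partial_iN|\ge(2k)^{-1/2}$. For small $\tau$ it follows that
$$\partial_i^2\varphi=\gamma N^{\gamma-2}\big(N\,\partial_i^2N-(1-\gamma)(\partial_iN)^2\big)<0 .$$
Fix such a $\tau$. By compactness and homogeneity, there are $\varepsilon,c_0>0$ with
$$\min_{i\le k}(\partial_i^2\varphi+\varepsilon\Delta\varphi)\le-c_0|y|^{\gamma-2}\qquad(y\ne0).$$

Put $A_i=e_i\otimes e_i+\varepsilon I$ for $i\le k$, and $A_i=A_1$ for $i>k$. Let $F(M)=\max_iA_i:M$. For small $t\in(0,3/\lambda]$, the function $v=t-\varphi(y)-|\xi|^2$ satisfies
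$$F(D^2v)\ge c_0|y|^{\gamma-2}-2n\varepsilon\ge1\quad\text{almost everywhere in }\Omega_0=\{v>0\}.\tag{16}$$
By the choice of $\gamma$, both $v$ and the compactly supported function $z=(v^+)^3$ belong to $W^{2,p}_{\rm loc}(\mathbb R^n)$. Moreover
$$F(D^2z)\ge3(v^+)^2\ge\lambda z\quad\text{almost everywhere.}$$

Take $z_j\in C_c^\infty$ with $z_j\to z$ in $W^{2,p}$. The functions $g_j=(\lambda z_j-F(D^2z_j))^+$ are continuous, have compact support and tend to $0$ in $L^p$. Passing to a subsequence, we may assume $\|g_j\|_p\le4^{-j}$. Put $f=\sum_j2^jg_j\in L^p$.

Suppose that $u$ satisfies (15), and fix $j$. The mollifications $u_\eta$ vanish at infinity. They satisfy $\lambda u_\eta-A_i:D^2u_\eta\ge2^jg_j-\omega_\eta$ for all $i$, with constants $0\le\omega_\eta\to0$. If $2^jz_j-u_\eta$ has a positive maximum, choose $i$ with $A_i:D^2z_j=F(D^2z_j)$ at a maximum point. There we obtain $\lambda(2^jz_j-u_\eta)\le\omega_\eta$.

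Letting $\eta\to0$, we find $u\ge2^jz_j$ almost everywhere. Thus $\|u\|_p\ge2^j\|z_j^+\|_p$ for every $j$. This is impossible, since $\|z_j^+\|_p\to\|z\|_p>0$. □

**COROLLARY 1.** *Let $m,n\ge2$ and $\lambda>0$. Problem* (I.C.P.)$_m$ *with $p=2$ is solvable for all operators $L_i=-A_i:D^2$ with constant positive definite $A_i$, and all data in $L^2$, if and only if $m=2$ or $n=2$.*

**REMARK.** The operators $\lambda-A_i:D^2$ are isomorphisms of $W^{2,2}$ onto $L^2$, and each is Lipschitz and strongly monotone with respect to every other. So the main hypothesis of [15], even when imposed on all pairs, does not give existence for three mappings.

The next two corollaries are the estimates of Aleksandrov and Krylov, whose classical forms require $p\ge n$. In both, $A_1,\dots,A_m\in S_\nu$, $\Sigma$ is their convex hull, $C=C(n,m,\nu,p)$, and
$$\min(m,n)\le p<\infty,\qquad p>n/2 .\tag{17}$$

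**COROLLARY 2.** *Assume (17). Let $\Omega$ be a bounded open set, $a:\Omega\to\Sigma$ measurable, and $u\in W^{2,p}_{\rm loc}(\Omega)\cap C(\bar\Omega)$. Then*
$$\sup_\Omega u\le\sup_{\partial\Omega}u+C(\operatorname{diam}\Omega)^{2-n/p}\,\|(a:D^2u)^-\|_{L^p(\Omega)} .$$
*For every finite $p\ge1$ not satisfying (17), there are positive definite $A_1,\dots,A_m$ for which no such estimate holds.*

**Proof.** Extend $a$ by $A_1$. By exhaustion of $\Omega$ and mollification, we may assume that $\Omega$ and $a$ are smooth and that $u$ is smooth near $\bar\Omega$. Choose a smooth $f\ge0$ which majorizes $(a:D^2u)^-$ on $\Omega$, with $\|f\|_{L^p(\mathbb R^n)}$ arbitrarily close to $\|(a:D^2u)^-\|_{L^p(\Omega)}$.

Let $x\in\Omega$, $R=\operatorname{diam}\Omega$ and $B=B(x,R)$. The classical maximum principle gives $u(x)\le\sup_{\partial\Omega}u+G_Bf(x)$. By (10) and Hölder's inequality,
$$G_Bf(x)\le C\sum_{j\ge0}(2^{-j}R)^{2-n/p}\|f\|_p\le CR^{2-n/p}\|f\|_p .$$

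For $p\le n/2$, the estimate is well known to fail for the Laplacian. For $p<k$, take $v$ and $\Omega_0$ from (16), and let $a(x)$ be a matrix $A_i$ attaining $F(D^2v(x))$. Then $a:D^2v\ge1$ in $\Omega_0$ and $v=0$ on $\partial\Omega_0$, but $v(0)>0$. □

**COROLLARY 3.** *Assume (17). Let $X_t=x+\int_0^t\sigma_s\,dW_s$, where $W$ is a Brownian motion, $\sigma$ is progressively measurable and $\frac12\sigma_s\sigma_s^{T}\in\Sigma$. Then for every $\lambda>0$ and every Borel function $f$,*
$$\mathbb E\int_0^\infty e^{-\lambda t}|f(X_t)|\,dt\le C\lambda^{\frac n{2p}-1}\|f\|_p .$$

**Proof.** It suffices to treat $0\le f\in C_c^\infty$, since the estimate for such $f$ shows that the discounted occupation measure has a density in $L^{p'}$ with the required bound.

Let $u$ be given by Theorem 1 with $L_i=-A_i:D^2$ and all $f_i=f$. By (12) and the Gagliardo–Nirenberg inequality, $\|u\|_\infty\le C\lambda^{n/(2p)-1}\|f\|_p$. The mollifications satisfy $\lambda u_\eta-a:D^2u_\eta\ge f_\eta$ for every $a\in\Sigma$. Itô's formula therefore gives
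$$\mathbb E\int_0^\infty e^{-\lambda t}f_\eta(X_t)\,dt\le u_\eta(x)\le\|u\|_\infty ,$$
and we let $\eta\to0$. □

In particular, if $m\le n/2$, a driftless diffusion switching by any adapted rule among $m$ fixed nondegenerate covariance matrices satisfies this estimate for all finite $p>n/2$, which is the same range as for Brownian motion.

## References

[1] Armstrong S.N., Silvestre L. and Smart C.K., "Partial regularity of solutions of fully nonlinear, uniformly elliptic equations", *Comm. Pure Appl. Math.* 65, (2012), 1169-1184.

[2] Bensoussan A., Lions J.L. and Papanicolaou G., "Asymptotic analysis for periodic structures", *North-Holland*, (1978).

[3] Blekherman G., Kummer M., Sanyal R., Shu K. and Sun S., "Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment", *Int. Math. Res. Not.*, (2023).

[4] Brezis H. and Evans L.C., "A variational inequality approach to the Bellman-Dirichlet equation for two elliptic operators", *Arch. Rational Mech. Anal.* 71, (1979), 1-13.

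[5] Caffarelli L.A., "Interior a priori estimates for solutions of fully non-linear equations", *Ann. of Math.* 130, (1989), 189-213.

[6] Caffarelli L.A. and Cabré X., "Fully nonlinear elliptic equations", *Amer. Math. Soc. Colloq. Publ.* 43, (1995).

[7] Chen S., Trudinger N.S. and Wang X.-J., "Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients", arXiv:2610.23596, (2026).

[8] Eldan R., Nazarov F. and Peres Y., "How many matrices can be spectrally balanced simultaneously?", *Israel J. Math.* 224, (2018), 385-406.

[9] Escauriaza L., "$W^{2,n}$ a priori estimates for solutions to fully non-linear equations", *Indiana Univ. Math. J.* 42, (1993), 413-423.

[10] Fabes E.B. and Stroock D.W., "The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations", *Duke Math. J.* 51, (1984), 997-1016.

[11] Gårding L., "An inequality for hyperbolic polynomials", *J. Math. Mech.* 8, (1959), 957-965.

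[12] Giaquinta M., "Multiple integrals in the calculus of variations and nonlinear elliptic systems", *Princeton Univ. Press*, (1983).

[13] Gilbarg D. and Trudinger N.S., "Elliptic partial differential equations of second order", 2nd ed., *Springer*, (1983).

[14] Hung J.-Y. and Wu N., "Sharp $L^q$ estimate of adjoint problem and Pucci conjecture", arXiv:2610.19633, (2026).

[15] Isac G., "On the implicit complementarity problem in Hilbert spaces", *Bull. Austral. Math. Soc.* 32, (1985), 251-260.

[16] Krylov N.V., "On Bellman's equations with VMO coefficients", *Methods Appl. Anal.* 17, (2010), 105-121; arXiv:0912.4987.

[17] Kuo H.-J. and Trudinger N.S., "New maximum principles for linear elliptic equations", *Indiana Univ. Math. J.* 56, (2007), 2439-2452.

[18] Lin F.-H., "Second derivative $L^p$-estimates for elliptic equations of nondivergent type", *Proc. Amer. Math. Soc.* 96, (1986), 447-451.

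[19] Marcus A.W., Spielman D.A. and Srivastava N., "Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem", *Ann. of Math.* 182, (2015), 327-350.

[20] Peres Y., Popov S. and Sousi P., "On recurrence and transience of self-interacting random walks", *Bull. Braz. Math. Soc.* 44, (2013), 841-867.

[21] Stein E.M., "Harmonic analysis", *Princeton Univ. Press*, (1993).

[22] Trudinger N.S. and Wang X.-J., "On the weak continuity of elliptic operators and applications to potential theory", *Amer. J. Math.* 124, (2002), 369-410.
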